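\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\m}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}

\begin{document}
\pagestyle{plain}

\title{Point Identification of Roy Models from Rank-Order Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}

Centralized admissions data record how each applicant ranks programs and can be linked to her earnings in the one she attends. We show that such data point identify a multi-sector Roy model with dependent potential earnings, at each admission score separately, without instruments, cutoff variation or parametric distributions. Dependence arises from $K$ latent types. If students list their $L\geq2$ best among $n$ feasible programs, the model is generically identified when $K<(n-1)!/(n-L)!$ and generically unidentified when $K$ exceeds this number. First choices thus support one type, and complete lists support $(n-1)!-1$. When $L\geq3$ and $2K\leq(n-2)!/(n-L)!$, the students who rank one given feasible program first generically identify potential earnings in all $n$ programs, including those for which they are ineligible. Under the same bound, earnings in feasible programs remain identified when each type has unknown nonpecuniary preferences. Global returns and the effects of admissions reforms are then point identified.

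\section{Introduction}

Admission cutoffs in centralized assignment mechanisms identify returns to university programs for marginal applicants; see Kirkeboen, Leuven and Mogstad (2016) and Abdulkadiro\u{g}lu, Angrist, Narita and Pathak (2022). A reform of capacities or priorities also moves students who are far from any cutoff. To evaluate it, one needs their earnings in programs they did not attend, and often could not have attended.

Bertanha, Henry, Luflade, Mourifi\'e and Razavi (2026), henceforth BHLMR, address this problem with a Roy model. If students rank programs by potential earnings, a submitted list orders the missing outcomes relative to the observed one. This yields bounds, in the tradition of Mourifi\'e, Henry and M\'eango (2020). Away from the cutoffs, the Roy bounds are one-sided: earnings in a program ranked above the assigned one may be arbitrarily high, and earnings in a program ranked below it arbitrarily low.

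The underlying obstacle is classical. A cross-section of choices and earnings identifies the Roy model if potential earnings are independent (Berman, 1963). It cannot reveal whether they are, since an independent model rationalizes the same data (Tsiatis, 1975; Heckman and Honor\'e, 1990). Dependence is usually recovered from normality or from excluded variation. BHLMR allow admission scores to be related to unobserved skills, so scores do not supply such variation.

We show that the lists themselves identify the dependence, and we determine how much of it they identify. We follow the common practice of modeling unobserved skills with finitely many types (Heckman and Singer, 1984; Keane and Wolpin, 1997). Given the score and the type, potential earnings are independent, with unknown smooth densities. Type shares and densities may vary with the score in any way. Our main result is that lists of length $L$ over $n$ feasible programs have the identification threshold
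\[
N(n,L):=\frac{(n-1)!}{(n-L)!}.
\]
For $L\geq2$, a generic model with fewer than $N(n,L)$ types is identified against every competing model with at most as many types. A generic model with more than $N(n,L)$ types does not even identify the marginal distribution of a potential outcome. With one hundred programs, second choices identify $98$ types and third choices identify $9{,}701$.

Two further results address the features of admissions data that matter most for policy. First, with fewer types, one feasible program suffices: the students who rank it first reveal the earnings distributions in all programs considered, whatever their cutoffs. Second, students need not maximize earnings. Each type may value earnings in each program through its own unknown increasing function, and the implied compensating differentials between feasible programs are identified too. These conclusions are stronger than those of BHLMR because we add the latent type structure and a known consideration set. We do not use their continuity and monotonicity assumptions.

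Our work relates to three literatures. In the literature on selection, Bayer, Khan and Timmins (2011) identify a common nonpecuniary return without covariates, using independence or support conditions. Angrist and Rokkanen (2015) extrapolate from cutoffs under conditional independence of the score. Abdulkadiro\u{g}lu, Pathak, Schellenberg and Walters (2020) build parametric control functions from rank-order lists. In the literature on nonparametric mixtures, Hall and Zhou (2003) and Allman, Matias and Rhodes (2009) use several conditionally independent measurements, and Mbakop (2017) and Luo and Xiao (2023) use several order statistics. We observe one cardinal variable per student. In the literature on rankings, Zhao, Piech and Xia (2016) identify up to $\lfloor(n-2)/2\rfloor!$ parametric Plackett--Luce types. Babson et al.\ (2026) and Turvey (2026) show that the ranking laws of $n$ independent variables with free distributions form a set of dimension asymptotic to $e\,(n-1)!$. By a count of dimensions, ranking frequencies alone can therefore separate at most about $n/e$ such types. One observed outcome raises this number to $(n-1)!-1$ and identifies the distributions themselves.

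The proofs borrow four ideas. We write ranking probabilities as iterated integrals (Chen, 1957), whose shuffle relations are also central to Turvey (2026). We study identification with differential algebra, as in Ljung and Glad (1994). We compare tangent spaces of competing decompositions, as in Chiantini and Ciliberto (2002). Finally, we separate types with commutators, as in product rigidity theorems for Carnot groups (Kleiner, M\"uller and Xie, 2020).

Section~\ref{sec:method} sets out the framework. Section~\ref{sec:results} states the results and illustrates them. Section~\ref{sec:ext} discusses their limits. Proofs are in the appendices.

\section{General framework and methodology}\label{sec:method}

\subsection{Model primitives}

Each student in a continuum population has a score $S$, possibly multidimensional, and a potential outcome $Y_j$ in each program $j$. As in BHLMR, potential outcomes do not depend on the assignment of other students. The budget set $B(s)$ contains the programs whose cutoffs a student with score $s$ clears. We call these programs feasible. A student submits a list $P$, is assigned to $D$, and earns $Y=Y_D$.

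\subsection{What the analyst observes}

The analyst knows the budget sets and the distribution of $(S,P,D,Y)$. We condition on $S=s$ and on any covariates, and drop them from the notation. Every object below, including the number of types, may depend on them.

\subsection{Parameters of interest}

The basic object is
\[
F_j(y\vert p,s):=\mathbb P(Y_j\leq y\vert P=p,S=s).
\]
It determines average and quantile returns to programs. If a reform assigns students with list $p$ and score $s$ to $\varphi^c(p,s)$, it also determines the distribution of the counterfactual outcome $Y^c$:
\begin{equation}\label{eq:cf}
\mathbb P(Y^c\leq y)=\mathbb E\big[F_{\varphi^c(P,S)}(y\vert P,S)\big].
\end{equation}

\subsection{Identifying assumptions}

\begin{assumption}[Stability]\label{ass:stab}
$D$ is the highest feasible program in $P$, or the outside option if there is none.
\end{assumption}

This is the cutoff characterization of Azevedo and Leshno (2016).

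\begin{assumption}[Roy]\label{ass:roy}
Students consider a known set $\m C$ of $n$ programs. The list $P$ consists of the $L$ programs in $\m C$ with the highest potential outcomes, in decreasing order, where $1\leq L\leq n-1$.
\end{assumption}

Longer lists can be shortened to length $L$, and $L=n-1$ gives the complete ranking. There are two leading cases. If students skip programs they cannot get, then $\m C=B(s)$. If they report truthfully without regard to cutoffs, then $\m C$ contains infeasible programs. As in the numerical illustration of BHLMR, the outside option is worse than all programs considered.

\begin{assumption}[Latent types]\label{ass:types}
Each student has an unobserved type $k\in\{1,\ldots,K\}$, with shares $\pi_k>0$. Given the type, potential outcomes are independent, and $Y_j$ has a positive $C^\infty$ density $f_{kj}$ on an open interval $\m Y$.
\end{assumption}

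Write $F_{kj}$ for the corresponding CDF. A \emph{model} is a collection $\theta=(\pi_k,f_{kj})_{k\leq K,\,j\in\m C}$, and $\Theta_K$ is the set of models. A model in $\Theta_K$ is \emph{identified} if every model with at most $K$ types that generates the same data equals it, up to a relabeling of types.

We give $\Theta_K$ the topology of convergence of the shares and locally uniform convergence of the densities and all their derivatives. It is a Baire space. A property is \emph{generic} if it holds on a countable intersection of open dense sets.

\subsection{Bringing it all together}

Suppose $j$ is feasible, and let $\tau$ be one of the $N(n,L)$ ways to complete a list that starts with $j$. The density of $\{P=(j,\tau),\,Y=y\}$ is
\begin{equation}\label{eq:mix}
h_j^\tau(y)=\sum_{k=1}^K\pi_kf_{kj}(y)A_{kj}^\tau(y).
\end{equation}
Here $A_{kj}^\tau(y)$ is the probability, for type $k$, that all programs in $\m C\setminus\{j\}$ pay less than $y$ and that their ranking starts with $\tau$.

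Each program thus contributes $N(n,L)$ observed functions and $K$ unknown ones, which suggests the threshold. This count does not prove identification. The coefficients $A_{kj}^\tau$ depend on all the unknown densities, and they vanish at the bottom of the support, so (\ref{eq:mix}) cannot simply be solved forward in $y$.

Our argument has two parts. We first show that a competing model must produce the same linear span of the vectors $A_{1j}(y),\ldots,A_{Kj}(y)$, for every $j$. We then show that it must produce the same vectors, up to scale and order. The reason is that adding mass to two programs in succession gives an order-dependent result within a type, but not across types.

\section{Point identification}\label{sec:results}

\subsection{The identification threshold}

We describe the exceptional models with a polynomial $R$. Its arguments are the shares, the densities and finitely many of their derivatives at $y$, and the probabilities $\mathbb P(y>Y_{j_1}>\cdots>Y_{j_r}\vert k)$. Write $R(\theta;y)$ for its value. We call $R$ \emph{nontrivial} if $R(\theta;y)\neq0$ for some $\theta$ and $y$.

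\begin{definition}
A model $\theta$ is \emph{$R$-regular} if there is no $y\in\m Y$ at which $R(\theta;\cdot)$ and all its derivatives vanish.
\end{definition}

Proposition~\ref{prop:generic} in Appendix~\ref{app:add} shows that $R$-regularity is generic for every nontrivial $R$. A model with real-analytic densities is $R$-regular as soon as $R(\theta;y)\neq0$ at one point.

\begin{theorem}\label{thm:main}
Maintain Assumptions~\ref{ass:stab}--\ref{ass:types}, with $\m C\subseteq B(s)$ and $2\leq L\leq n-1$. If $K<N(n,L)$, there is a nontrivial polynomial $R$, depending only on $(n,L,K)$, such that every $R$-regular model in $\Theta_K$ is identified. In particular, identification is generic.
\end{theorem}

The competing models need not be regular. The proof recovers each ratio $f_{kj}(y)/F_{kj}(y)$ from the data near $y$, so it does not rely on identification at infinity. The next result shows that the threshold cannot be raised.

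\begin{theorem}\label{thm:fail}
Maintain Assumptions~\ref{ass:stab}--\ref{ass:types}, with $\m C\subseteq B(s)$ and $1\leq L\leq n-1$, and fix $j\in\m C$. If $K>N(n,L)$, there is an open dense set of models $\theta\in\Theta_K$ with the following property: every neighborhood of $\theta$ contains a model with the same distribution of $(P,Y)$ and a different marginal distribution of $Y_j$.
\end{theorem}

Since $N(n,1)=1$, first choices fail to identify even two types.

\subsection{Programs outside the budget set}

Reforms that expand access move students into programs that are currently infeasible. Suppose first that lists contain such programs in addition to the $L$ best feasible ones.

\begin{proposition}\label{prop:infeasible}
In Theorem~\ref{thm:main}, let $\theta$ be $R$-regular. Let $j\notin B(s)$ be a further program that satisfies Assumption~\ref{ass:types}, and suppose students list $j$ above their assigned program if and only if $Y_j>Y$. Then $F_{kj}$ is identified for every type $k$.
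\end{proposition}

With truthful reports, infeasible programs may instead fill most of the list, and a student with a low score may qualify for only one program. The following result covers these cases.

\begin{theorem}\label{thm:one}
Maintain Assumptions~\ref{ass:stab}--\ref{ass:types}, with $3\leq L\leq n-1$, and suppose $\m C$ contains a feasible program $d$. If
\begin{equation}\label{eq:bound}
2K\leq N(n-1,L-1)=\frac{(n-2)!}{(n-L)!},
\end{equation}
there is a nontrivial polynomial $R$ such that every $R$-regular model in $\Theta_K$ is identified from the densities $(h_d^\tau)_\tau$ alone.
\end{theorem}

Theorem~\ref{thm:one} identifies earnings distributions in programs that no student with score $s$ attends.

\subsection{Nonpecuniary preferences}

Now suppose that type $k$ ranks programs by $m_{kj}(Y_j)$, where each $m_{kj}:\m Y\to\R$ is an unknown increasing $C^\infty$ diffeomorphism. Nonpecuniary costs may then depend on earnings, as in the two-sector model of Henry, M\'eango and Mourifi\'e (2024), and also on the latent type. The function $m_{kd}^{-1}\circ m_{kj}$ gives the earnings in $d$ that type $k$ regards as equivalent to given earnings in $j$.

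\begin{theorem}\label{thm:taste}
Maintain the conditions of Theorem~\ref{thm:one}, with lists ordered by $m_{kj}(Y_j)$. For every collection $m$ and generic $\theta\in\Theta_K$, the following are identified among all pairs $(\tilde\theta,\tilde m)$ with at most $K$ types, up to one relabeling of types:
\begin{enumerate}
\item[(a)] the shares $\pi_k$, and $F_{kd}$ for every feasible $d\in\m C$;
\item[(b)] the distribution of $m_{kd}^{-1}(m_{kj}(Y_j))$ given type $k$, for every feasible $d\in\m C$ and every $j\in\m C$;
\item[(c)] the functions $m_{kd}^{-1}\circ m_{kj}$, for all feasible $d,j\in\m C$.
\end{enumerate}
Hence the joint distribution of $P$ and the potential outcomes in feasible programs of $\m C$ is identified.
\end{theorem}

For an infeasible $j$, part (b) identifies the value of the program but not its earnings, since a change in $Y_j$ can be offset by a change in $m_{kj}$. Earnings are recovered if valuations do not depend on the type or the score, and part (c) applies at some score where $j$ and $d$ are both feasible.

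\subsection{Counterfactual parameters}

\begin{corollary}
Suppose that, at almost every score, the model is regular and the conditions of Theorem~\ref{thm:main} or Theorem~\ref{thm:one} hold. Then $F_j(y\vert p,s)$ is identified for all $j\in\m C$. So is the distribution of $Y^c$, for any reform that moves students only into such programs. Among students assigned to a program both before and after the reform, the distribution of the individual gain $Y^c-Y$ is also identified.
\end{corollary}

Indeed, the theorems identify the joint distribution of potential outcomes at each score, and $P$ is a known function of these outcomes. Equation~(\ref{eq:cf}) then applies, with the observed distribution of $Y$ for students who do not move. The same conclusion extends to the programs in Proposition~\ref{prop:infeasible}, provided the submitted list is a known function of the student's ranking.

\subsection{Numerical illustration}

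Table~\ref{tab} reports the number of types that the theorems cover.

\begin{table}[h]
\centering
\begin{tabular}{l|rrrr|rrr}
&\multicolumn{4}{c|}{$n=10$}&\multicolumn{3}{c}{$n=100$}\\
List length $L$&2&3&4&9&2&3&4\\\hline
Theorem~\ref{thm:main}&8&71&503&362{,}879&98&9{,}701&941{,}093\\
Theorems~\ref{thm:one} and~\ref{thm:taste}&--&4&28&20{,}160&--&49&4{,}753
\end{tabular}
\medskip
\caption{Largest number of types for which generic identification is established.}\label{tab}
\end{table}

Some exceptional set is unavoidable. Suppose all programs are feasible and $F_{kj}=F_k$ for all $j$, so that types differ only in absolute advantage. The list is then uniformly distributed and independent of $Y$. The one-type model with common CDF $(\sum_k\pi_kF_k^n)^{1/n}$ generates the same data, and by Jensen's inequality it has different marginals unless the $F_k$ coincide. Lists are informative through comparative advantage.

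\section{Discussion and extensions}\label{sec:ext}

\subsection{What remains open}

For $L\geq2$, Theorems~\ref{thm:main} and~\ref{thm:fail} settle every number of types except the just-identified value $K=N(n,L)$. We do not claim that (\ref{eq:bound}) is sharp. The polynomial $R$ comes from an elimination argument and is not displayed. Our results therefore do not certify a particular parametric family, which could lie in the exceptional set. They also do not cover continuously distributed types.

\subsection{Earnings shocks}

Students in our model know the outcomes by which they rank programs. Suppose instead that recorded earnings are $Y_D+\varepsilon$, where $\varepsilon$ is independent of everything else and has a known, nowhere vanishing characteristic function. Deconvolution then recovers (\ref{eq:mix}), and all the results apply. An unknown shock distribution would require another argument.

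\subsection{Inference}

The proofs differentiate the observed densities, and we make no claim about stability or rates of estimation. The number of types that a finite sample can support may be far below the identification threshold.

\appendix
\numberwithin{equation}{section}

\section{Proofs of results in the main text}\label{app:proofs}

\subsection{Notation}

We prove Theorems~\ref{thm:main} and~\ref{thm:one} together, using a set of programs $C=\{1,\ldots,\nu\}$ and a length $\ell$.
\begin{itemize}
\item \emph{Case I} (Theorem~\ref{thm:main}): $C=\m C$ and $\ell=L$. We absorb $\pi_k$ into $f_{k1}$ and set $g_k\equiv1$.
\item \emph{Case II} (Theorem~\ref{thm:one}): $C=\m C\setminus\{d\}$ and $\ell=L-1$. We set $g_k:=\pi_kf_{kd}$.
\end{itemize}
In both cases, $\nu\geq3$ and $2\leq\ell\leq\nu-1$. With $M:=N(\nu,\ell)$, we have $K<M$ in Case I and $2K\leq M$ in Case II. Thus $K+1\leq M$ in both.

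A \emph{system} is a collection of positive, smooth, integrable functions $f_{kj}$, $j\in C$, together with $g_k$ in Case II. No normalization is imposed. For a word $w=w_1\cdots w_r$ of distinct elements of $C$, let
\[
x_k^w(y):=\int_{y>t_1>\cdots>t_r}f_{kw_1}(t_1)\cdots f_{kw_r}(t_r)\,dt,\qquad x_k^\emptyset:=1.
\]
With $\partial:=d/dy$, we have $\partial x_k^{jw}=f_{kj}x_k^w$. The sum of $x_k^w$ over all orderings $w$ of a set $C'\subseteq C$ is $\prod_{l\in C'}x_k^l$.

For a list $\sigma$ of length $\ell$, let $G^\sigma(x_k)$ be the sum of $x_k^w$ over the orderings of $C$ that start with $\sigma$. For a list $\tau$ of length $\ell-1$ in $C\setminus\{j\}$, let $A_j^\tau(x_k)$ be the sum over the orderings of $C\setminus\{j\}$ that start with $\tau$. \emph{Block $j$} of a vector indexed by $\sigma$ consists of its $M$ entries $\sigma=(j,\tau)$. Write $G_j$ for block $j$ of $G$, so that $\partial G_j(x_k)=f_{kj}A_j(x_k)$. The vector
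\[
\eta:=\sum_kg_kG(x_k)
\]
is observed. Its entries are $\mathbb P(P=\sigma,Y\leq y)$ in Case I and $h_d^\sigma(y)$ in Case II.

The \emph{state} $z$ consists of all the $x_k^w$, together with the $g_k$ in Case II. The vector of \emph{controls} $v$ has entries $v_{kj}:=f_{kj}$, together with $v_{k0}:=\partial g_k$ in Case II. Let $X_{kj}$ be the derivation on polynomials in $z$ that sends $x_k^{jw}$ to $x_k^w$ and all other coordinates to zero. In Case II, let $X_{k0}:=\partial/\partial g_k$. We write $X_j$ for $X_{kj}$ when the type is clear. For every polynomial $Q$,
\begin{equation}\label{eq:flow}
\partial Q(z)=\sum_av_a\,(X_aQ)(z),\qquad\text{and in particular}\qquad\partial\eta=\Lambda(z)v.
\end{equation}
Column $(k,j)$ of $\Lambda(z)$ equals $g_kA_j(x_k)$ in block $j$ and zero elsewhere. In Case II, column $(k,0)$ equals $G(x_k)$.

The set of states $z(y)$ attained by systems does not depend on $y$, by a change of variable. Let $\m S$ be the ring of real polynomials in $z$, modulo those that vanish on this set.

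\subsection{Three lemmas}

\begin{lemma}\label{lem:ring}
The ring $\m S$ is an integral domain on which the $X_a$ act. Its only ideals stable under all the $X_a$ are $0$ and $\m S$.
\end{lemma}

\begin{proof}
Systems form a convex set, and $z(y)$ is polynomial along line segments. If $Q_1$ is nonzero at one system and $Q_2$ at another, then $Q_1Q_2$ is nonzero somewhere on the segment joining them. Hence $\m S$ is a domain.

If $Q$ vanishes on all attained states, then $\sum_av_aX_aQ=0$ by (\ref{eq:flow}). The controls at $y$ can be given any values in a fixed open set with an arbitrarily small change in $z(y)$. Hence each $X_aQ$ vanishes on attained states, and $X_a$ acts on $\m S$.

Give $x_k^w$ degree $|w|$ and $g_k$ degree one. Each $X_a$ lowers degrees. A nonzero stable ideal therefore contains some $Q\neq0$ with $X_aQ=0$ for all $a$. This $Q$ does not depend on $g$, and it is constant in $y$ along every system. As $y\downarrow\inf\m Y$, all $x_k^w$ with $w\neq\emptyset$ tend to zero. So $Q$ is a nonzero constant, and the ideal is $\m S$.
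\end{proof}

For $i\neq j$, define
\[
q_{i|j}(x_k):=\sum_{\tau:\,\tau_1=i}A_j^\tau(x_k)\Big/\sum_\tau A_j^\tau(x_k).
\]
This is the probability that $i$ is best in $C\setminus\{j\}$, given that all these programs pay less than $y$. Let $V_j$ be the span of $A_j(x_1),\ldots,A_j(x_K)$.

\begin{lemma}\label{lem:rank}
The following hold over any field containing $\m S$.
\begin{enumerate}
\item[(a)] For each $j$, the $K$ vectors $A_j(x_k)$ are linearly independent. In Case II, so are the $2K$ vectors $A_j(x_k),G_j(x_k)$. Hence $\Lambda(z)$ has full column rank.
\item[(b)] For distinct $i,j,l$ and every $k$, we have $X_jA_i(x_k)\notin V_i$ and $[X_i,X_j]A_l(x_k)\notin V_l$.
\item[(c)] For every type, $q_{1|3}\,q_{2|1}\,q_{3|2}\neq q_{2|3}\,q_{3|1}\,q_{1|2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each claim says that some polynomial is nonzero in $\m S$. It suffices to check this at a limit of attained states. We may therefore use discrete outcome distributions, supported below $y$ and without ties between programs.

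\emph{Part (a).} A type with deterministic outcomes can make $A_j(x_k)$ equal to any coordinate vector $e_\tau$ of $\R^M$. This proves the first claim.

For Case II, form $\lfloor M/2\rfloor\geq K$ disjoint pairs $(\tau,\tau')$. If $\ell\geq3$, obtain $\tau'$ from $\tau$ by swapping its first two entries. If $\ell=2$, pair arbitrarily. Give each type its own pair and deterministic outcomes whose ranking starts with $(j,\tau)$, except that program $\tau'_1$ moves above $j$ with probability $1/2$. Then $A_j(x_k)=(e_\tau+e_{\tau'})/2$ and $G_j(x_k)=e_\tau/2$. These $2K$ vectors are independent.

\emph{Part (b).} Take a state $x_k$ generated by positive densities, so that all entries of $A_i(x_k)$ and $A_l(x_k)$ are positive. The vector $X_jA_i(x_k)$ is nonzero and vanishes on lists that do not start with $j$. Such lists exist because $\nu\geq3$. So it is not proportional to $A_i(x_k)$.

The vector $X_iX_jA_l(x_k)$ is nonnegative, nonzero and supported on lists that start with $j$. The same holds with $i$ and $j$ exchanged. So $[X_i,X_j]A_l(x_k)$ has entries of both signs, and is not proportional to $A_l(x_k)$.

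In each case we have two independent vectors in $\R^M$. Since $K+1\leq M$, we can complete them to $K+1$ independent vectors with $K-1$ coordinate vectors. Realize the latter by making the other types deterministic.

\emph{Part (c).} Put $Y_1$ above $Y_2$, both deterministic. Let $Y_3$ lie above both or below both with equal probability, and put all other programs lower still. The left side is $1/4$ and the right side is $0$.
\end{proof}

Let $\m R:=\m S[v,\partial v,\partial^2v,\ldots]$ be the polynomial ring in the controls and their formal derivatives, with $\partial$ acting on $\m S$ by (\ref{eq:flow}). It is a differential domain. Write $r_{kj}:=f_{kj}/x_k^j$. The next lemma is the main step. It concerns an abstract field in which the first model satisfies no special relations, while the second is unrestricted.

\begin{lemma}\label{lem:key}
Let $\Omega$ be a differential field that contains $\m R$. Let a second differential homomorphism of $\R$-algebras $\m R\to\Omega$ be given, and denote its values with tildes. Suppose
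\begin{equation}\label{eq:same}
\Lambda(z)v=\Lambda(\tilde z)\tilde v.
\end{equation}
Then all $\tilde x_k^j$ are nonzero and, after a relabeling of the second model's types, $\tilde r_{kj}=r_{kj}$ for all $k$ and $j$.
\end{lemma}

\begin{proof}
Let $\F:=\R(z,\tilde z)\subseteq\Omega$, and number the controls $1,\ldots,c$.

\emph{Step 1: the controls $\tilde v_1,\ldots,\tilde v_c$ are algebraically independent over $\F$.}
By Lemma~\ref{lem:rank}(a), $\Lambda(z)$ has a left inverse over $\F$. Hence (\ref{eq:same}) gives $v=\Gamma\tilde v$ for a matrix $\Gamma$ with entries in $\F$. By (\ref{eq:flow}), $\partial\F\subseteq\F(\tilde v)$.

Let $\F_t:=\F(\tilde v,\partial\tilde v,\ldots,\partial^t\tilde v)$. Then $\partial\F_t\subseteq\F_{t+1}$, so $\F_t$ contains $v,\partial v,\ldots,\partial^tv$. Since $\m R\subseteq\Omega$, the transcendence degree of $\F_t$ over $\R$ is at least $c(t+1)$.

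Suppose one control, say $\tilde v_1$, were algebraic over $\F(\tilde v_2,\ldots,\tilde v_c)$. Differentiating its minimal polynomial would give $\partial\tilde v_1\in\F_0(\partial\tilde v_2,\ldots,\partial\tilde v_c)$. By induction, $\F_t$ would be generated over $\F_0$ by the $(c-1)t$ elements $\partial^i\tilde v_a$ with $a\geq2$ and $1\leq i\leq t$. As $\F_0$ is finitely generated over $\R$, this contradicts the lower bound for large $t$.

\emph{Step 2: the two models have the same spans.}
If $Q\in\m S$ and $Q(\tilde z)=0$, then $\sum_a\tilde v_a(X_aQ)(\tilde z)=0$. By Step 1, $(X_aQ)(\tilde z)=0$ for all $a$. The kernel of $Q\mapsto Q(\tilde z)$ is thus a proper stable ideal, and it is zero by Lemma~\ref{lem:ring}. In particular, $\tilde x_k^j$ and $\tilde g_k$ are nonzero, and $\Lambda(\tilde z)$ has full column rank.

Substituting $v=\Gamma\tilde v$ in (\ref{eq:same}) and using Step 1 gives $\Lambda(\tilde z)=\Lambda(z)\Gamma$. So $\Gamma$ is invertible. Column $(m,j)$ of $\Lambda(\tilde z)$ vanishes in every block $i\neq j$. Applying Lemma~\ref{lem:rank}(a) in these blocks shows that column $(m,j)$ of $\Gamma$ can be nonzero only in the rows $(k,j)$. Call these entries $\gamma^j_{km}$. Each $K\times K$ matrix $\gamma^j$ is invertible, and
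\begin{equation}\label{eq:span}
\tilde g_mA_j(\tilde x_m)=\sum_k\gamma^j_{km}\,g_kA_j(x_k).
\end{equation}
Hence the vectors $A_j(\tilde x_m)$, $m\leq K$, also span $V_j$ over $\F$.

\emph{Step 3: the matrices $\gamma^j$ only permute and rescale types.}
For $\xi\in\F$, the derivative $\partial\xi$ is an $\F$-linear combination $\sum_a\tilde v_aZ_a\xi$. This holds for the generators of $\F$ and is preserved by field operations. The coefficients $Z_a\xi$ are unique by Step 1, so each $Z_a$ is a derivation of $\F$. By (\ref{eq:flow}) and Step 2, $Z_{mj}$ acts as $X_{mj}$ on functions of $\tilde z$, and as $\gamma^j_{km}X_j$ on functions of $x_k$.

Fix $i\neq j$ and $m\neq m'$, and let $W:=[Z_{mi},Z_{m'j}]$. The derivations $X_{mi}$ and $X_{m'j}$ act on different types and commute. So $W$ annihilates all functions of $\tilde z$. Each $A_l(x_k)$ is an $\F$-linear combination of the vectors $A_l(\tilde x_1),\ldots,A_l(\tilde x_K)$. Applying $W$ to this combination gives
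\begin{equation}\label{eq:vertical}
WA_l(x_k)\in V_l\qquad\text{for all }k,l.
\end{equation}
On functions of $x_k$, the Leibniz rule gives
\[
W=\alpha X_i+\beta X_j+\gamma^i_{km}\gamma^j_{km'}[X_i,X_j]
\]
for some $\alpha,\beta\in\F$. Program $i$ appears in neither $A_i$ nor $X_jA_i$, so $WA_i(x_k)=\beta X_jA_i(x_k)$. By (\ref{eq:vertical}) and Lemma~\ref{lem:rank}(b), $\beta=0$. Symmetrically, $\alpha=0$. Now take $l\notin\{i,j\}$ in (\ref{eq:vertical}). Lemma~\ref{lem:rank}(b) gives
\[
\gamma^i_{km}\gamma^j_{km'}=0\qquad\text{whenever }i\neq j\text{ and }m\neq m'.
\]
Row $k$ of each $\gamma^j$ is nonzero. It therefore has exactly one nonzero entry, in a column that does not depend on $j$. By invertibility, these columns define a permutation of the types. After relabeling, (\ref{eq:span}) shows that $A_j(\tilde x_k)$ is proportional to $A_j(x_k)$ for all $j$ and $k$.

\emph{Step 4: the ratios $r_{kj}$ agree.}
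Fix a type and drop its index. By Step 3, $\tilde q_{i|j}=q_{i|j}$. The denominator of $q_{i|j}$ is $\prod_{l\neq j}x^l$, and its numerator has derivative $f_i\prod_{l\neq i,j}x^l$. Hence
\[
\partial q_{i|j}=r_i-q_{i|j}\sum_{l\neq j}r_l,
\]
and likewise with tildes. With $b:=r-\tilde r$ and $\lambda_j:=\sum_{l\neq j}b_l$, subtraction gives $b_i=q_{i|j}\lambda_j$ for all $i\neq j$.

Suppose some $b_i\neq0$. Then $\lambda_j\neq0$ for all $j\neq i$. Since $\nu\geq3$ and all $q_{i|j}$ are nonzero, every entry of $b$ is nonzero. It follows that
\[
1=\frac{b_1}{b_2}\,\frac{b_2}{b_3}\,\frac{b_3}{b_1}
=\frac{q_{1|3}}{q_{2|3}}\,\frac{q_{2|1}}{q_{3|1}}\,\frac{q_{3|2}}{q_{1|2}},
\]
which contradicts Lemma~\ref{lem:rank}(c). So $b=0$.
\end{proof}

\subsection{Identification}

We use one result from differential algebra. In a commutative differential ring that contains $\mathbb Q$, the radical of a differential ideal is an intersection of prime differential ideals (Kaplansky, 1957, Lemma 1.8 and Theorem 2.1).

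\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:one}]
\emph{Step 1: construction of $R$.}
Let $\m T:=\m R\otimes_\R\m R$, with tildes for the second factor. Let $\mathfrak a$ be the differential ideal generated by the entries of $\Lambda(z)v-\Lambda(\tilde z)\tilde v$. With indeterminates $t,u_1,\ldots,u_\nu$, consider
\begin{equation}\label{eq:delta}
\Big(\prod_{k,j}x_k^j\tilde x_k^j\Big)\Big[\prod_k\Big(t-\sum_ju_jr_{kj}\Big)-\prod_k\Big(t-\sum_ju_j\tilde r_{kj}\Big)\Big].
\end{equation}
This is a polynomial in $(t,u)$ with finitely many coefficients $\Delta\in\m T$.

Let $\m T_0$ be obtained from $\m T$ by inverting the nonzero elements of the first factor. If $\mathfrak p$ is a prime differential ideal of $\m T_0$ that contains $\mathfrak a$, then the fraction field of $\m T_0/\mathfrak p$ satisfies the hypotheses of Lemma~\ref{lem:key}. So every $\Delta$ lies in $\mathfrak p$. By the result just quoted, a power of each $\Delta$ lies in $\mathfrak a\m T_0$. Clearing denominators gives a nonzero $R_0\in\m R$ and an integer $e\geq1$ such that $R_0\Delta^e\in\mathfrak a$ for every $\Delta$.

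Let $R_1$ be a nonzero maximal minor of $\Lambda(z)$, and set
\[
R:=R_0\,R_1\prod_{k<k'}\big(f_{k1}x_{k'}^1-f_{k'1}x_k^1\big).
\]
This is a nonzero element of the domain $\m R$. By Proposition~\ref{prop:generic}, it is nontrivial and $R$-regularity is generic.

\emph{Step 2: matching the types.}
Let $\theta$ be $R$-regular, and let $\tilde\theta$ have at most $K$ types and the same $\eta$. By splitting a type into identical copies, we may assume that $\tilde\theta$ has exactly $K$ types. Evaluation at the two models is a differential homomorphism $\m T\to C^\infty(\m Y)$ that annihilates $\mathfrak a$. Thus (\ref{eq:delta}) vanishes wherever $R(\theta;y)\neq0$. By unique factorization, at such $y$ the vectors $(\tilde r_{kj}(y))_j$, $k\leq K$, are a permutation of the vectors $(r_{kj}(y))_j$.

The zeros of $R(\theta;\cdot)$ have finite order, so every compact interval contains finitely many. Between consecutive zeros, the numbers $r_{11}(y),\ldots,r_{K1}(y)$ are distinct, so the permutation is constant by continuity. Suppose it changed at a zero $y_0$. Then some smooth function $\tilde r_{m1}$ would equal $r_{k1}$ to the left of $y_0$ and $r_{k'1}$ to the right, with $k\neq k'$. All derivatives of $r_{k1}-r_{k'1}$ would vanish at $y_0$, and so would those of $R(\theta;\cdot)$. This contradicts regularity. After one relabeling, $\tilde r_{kj}=r_{kj}$ on all of $\m Y$.

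\emph{Step 3: recovering the model.}
The CDF of $Y_j$ given type $k$ is
\[
F_{kj}(y)=\exp\Big(-\int_y^{\sup\m Y}r_{kj}(t)\,dt\Big),
\]
so the two models have the same $F_{kj}$ for all $j\in C$.

In Case I, $\partial\eta=\sum_k\partial G(x_k)$. Where $R_1\neq0$, the $K$ summands are linearly independent, being nonzero combinations of disjoint sets of columns of $\Lambda(z)$. Each is $\pi_k$ times a vector determined by the $F_{kj}$. Hence the shares agree.

In Case II, $\eta=\sum_kg_kG(x_k)$. The vectors $G(x_k)$ are determined by the $F_{kj}$ and are independent where $R_1\neq0$. Hence the functions $g_k=\pi_kf_{kd}$ agree on a dense set, and everywhere by continuity. Integrating gives $\pi_k$, and then $f_{kd}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:infeasible}]
The event $\{Y_j<Y\}$ is observed. The vector of densities of $\{P=\sigma,\,Y=y,\,Y_j<y\}$, where $P$ is the list within $\m C$, equals $\sum_kF_{kj}(y)\,\partial G(x_k)$. By Step 3 above, the vectors $\partial G(x_k)$ are identified, and they are independent for a dense set of $y$. This determines $F_{kj}$ on that set, and everywhere by continuity.
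\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:taste}]
For a feasible $d\in\m C$, let $\theta^d\in\Theta_K$ be the model in which type $k$ has outcomes $m_{kd}^{-1}(m_{kj}(Y_j))$, $j\in\m C$. These outcomes order programs as the student does, and the outcome in $d$ is unchanged. So $(\theta,m)$ generates the same densities $(h_d^\tau)_\tau$ as $\theta^d$ does under Assumption~\ref{ass:roy}.

For fixed $m$, the map $\theta\mapsto\theta^d$ is a homeomorphism of $\Theta_K$. Hence, for generic $\theta$, the shares are distinct and each $\theta^d$ is regular for the polynomial that Theorem~\ref{thm:one} attaches to $d$. An observationally equivalent pair $(\tilde\theta,\tilde m)$ then has $\tilde\theta^d=\theta^d$ up to a relabeling, for each $d$. Since the shares are distinct, the relabeling does not depend on $d$. This proves (a) and (b).

Let $F^d_{kj}$ be the CDF in (b). For feasible $j$, we have $m_{kd}^{-1}\circ m_{kj}=(F^d_{kj})^{-1}\circ F_{kj}$, which proves (c). The last claim follows because $P$ and the feasible outcomes are identified functions of the type and the outcomes of $\theta^d$.
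\end{proof}

\subsection{Failure above the threshold}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Take $j=1$ and use the notation of Case I, now with $K>M$ and $\ell\geq1$. Lemma~\ref{lem:ring} and Proposition~\ref{prop:generic} do not use the bounds on $K$ or the restriction $\ell\geq2$. The data are the vectors $h_i=\sum_kf_{ki}A_i(x_k)$, $i\in C$, and the marginal density of $Y_1$ is $\mu:=\sum_kf_{k1}$. It suffices to show that every nonempty open set $O\subseteq\Theta_K$ contains a nonempty open set of models with the stated property.

\emph{Step 1: perturbations that preserve the data on an interval.}
For $i\neq1$, form the square matrix with columns $A_i(x_k)$, $k\leq M$. For $i=1$, form the square matrix with columns $(A_1(x_k)^\top,1)^\top$, $k\leq M+1$. Their determinants are nonzero in $\m S$: use deterministic types for $k\leq M$, and let $A_1(x_{M+1})\to0$. By Proposition~\ref{prop:generic}(a), we may shrink $O$ so that none of them vanishes on some interval $I=[y_0,y_1]\subset\m Y$, for any $\theta\in O$. Call $(k,i)$ \emph{selected} if it indexes a column of these matrices.

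For $\theta\in O$ and $u\in C_c^\infty((y_0,y_1))$, consider on $I$ the equations
\begin{equation}\label{eq:ode}
\partial\tilde x_k^{iw}=\tilde f_{ki}\tilde x_k^w,\qquad
\sum_k\tilde f_{ki}A_i(\tilde x_k)=h_i,\qquad
\sum_k\tilde f_{k1}=\mu+u,
\end{equation}
with $\tilde x(y_0)=x(y_0)$, and $\tilde f_{ki}=f_{ki}$ for unselected pairs. Near $x$, the last two equations determine the selected $\tilde f_{ki}$ as smooth functions of $(\tilde x,y,u(y))$. So (\ref{eq:ode}) is an ordinary differential equation, solved by $(x,f)$ when $u=0$. For $u$ near zero in any finite-dimensional space, it has a unique solution on $I$. This solution is smooth in $(y,u)$ and has $\tilde f>0$. Define the finite-dimensional vector
\[
E_\theta(u):=\tilde x(y_1)-x(y_1).
\]

\emph{Step 2: some perturbation returns to the original state.}
Let $\rho(\theta)$ be the rank of the derivative $dE_\theta(0)$ on $C_c^\infty((y_0,y_1))$. It is bounded and lower semicontinuous in $\theta$. Replacing $O$ by a neighborhood of a maximizer, we may assume it equals a constant $\rho$ on $O$.

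Fix $\theta\in O$ and a finite-dimensional space $U$ of perturbations, with $\dim U>\rho$, on which $dE_\theta(0)$ has rank $\rho$. For small $u\in U$, there is a model $\theta_u\in O$ that equals $f$ below $y_0$ and $\tilde f$ on $I$. To build it, continue (\ref{eq:ode}) slightly beyond $y_1$, interpolate smoothly back to $f$, and restore the total masses by small changes above $y_1$. By uniqueness in (\ref{eq:ode}),
\[
E_{\theta_u}(u')=E_\theta(u+u')-E_\theta(u).
\]
So $dE_\theta(u)$ has rank at most $\rho(\theta_u)=\rho$ on $U$. By lower semicontinuity, its rank is exactly $\rho$ for $u$ near zero. The constant rank theorem now gives arbitrarily small $u\neq0$ in $U$ with $E_\theta(u)=0$.

\emph{Step 3: conclusion.}
Such a $u$ vanishes near both ends of $I$, and $\tilde x=x$ at both ends. By uniqueness, $\tilde f=f$ near both ends. The functions equal to $\tilde f$ on $I$ and to $f$ elsewhere are therefore smooth and positive. They generate the state $x$ outside $I$, so they have the same total masses as $f$ and define a model close to $\theta$. Its data agree with those of $\theta$ outside $I$, and also on $I$ by (\ref{eq:ode}). Its marginal density of $Y_1$ is $\mu+u\neq\mu$.
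\end{proof}

\section{Additional results}\label{app:add}

\begin{proposition}\label{prop:generic}
Let $R$ be a nonzero element of $\m R$.
\begin{enumerate}
\item[(a)] For each $y_0\in\m Y$, the set $\{\theta\in\Theta_K:R(\theta;y_0)\neq0\}$ is open and dense.
\item[(b)] The $R$-regular models form a countable intersection of open dense sets.
\item[(c)] On a line segment of models with real-analytic densities that contains one $R$-regular model, all but finitely many models are $R$-regular.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Part (a).} Convergence in $\Theta_K$ implies $L^1$ convergence of the densities, by Scheff\'e's lemma. So $R(\theta;y)$ and its derivatives in $y$ are continuous in $(\theta,y)$, and the set is open.

Choose a system at which some coefficient of $R$, as a polynomial in $v,\partial v,\ldots$, is nonzero at $y_0$. Finitely many derivatives of the controls at $y_0$ can be prescribed freely, subject to $f_{kj}(y_0)>0$, with an arbitrarily small change in $z(y_0)$. Hence $R\neq0$ at $y_0$ for some system. Multiplying all its functions by $t$ gives a nonzero polynomial in $t$, so we may take their total masses to be small. Adding mass above $y_0$ then turns the system into a model $\theta^*$ with $R(\theta^*;y_0)\neq0$. On the segment from any $\theta$ to $\theta^*$, $R(\cdot\,;y_0)$ is a nonzero polynomial. This proves density.

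\emph{Part (b).} For a nondegenerate compact interval $I\subset\m Y$, let $O_I$ be the set of models such that, at each $y\in I$, some derivative of $R(\theta;\cdot)$ of order zero or more is nonzero. By compactness, finitely many derivatives suffice for a given model, so $O_I$ is open.

Models whose densities are polynomial near $I$ are dense, by Weierstrass approximation, a cutoff and renormalization. By (a), so are those that also satisfy $R(\theta;y_0)\neq0$ at a fixed $y_0\in I$. For these, $R(\theta;\cdot)$ is a nonzero polynomial on $I$, so $\theta\in O_I$. Thus $O_I$ is dense. Intersecting over a sequence of intervals that exhausts $\m Y$ gives the regular models.

\emph{Part (c).} With analytic densities, $R(\theta;\cdot)$ is analytic, so $\theta$ is regular if and only if this function is not identically zero. Choose $y_0$ at which it is nonzero for the given regular model. Then $R(\cdot\,;y_0)$ is a nonzero polynomial along the segment, and has finitely many zeros.
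\end{proof}

\end{document}
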